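\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\StoCan}{\textsf{StoCan}}

\title{A Stopping-Time Proof for Stochastic Submodular Probing\\ with State-Dependent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of Tang's theorem that the policy \StoCan{} is a $\frac{1-1/e}{16}$-approximation for stochastic submodular probing with state-dependent costs. One stopping-time argument replaces both the FKG inequality and the separate analyses of small and large items. The proof does not need the assumption that better states cost more, and it gives the stated constant with no discretization error. It also covers online arrivals in an adaptively chosen order.
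\end{abstract}

\section{Introduction}

In this paper, we revisit the probing problem of \citet{tang19}. Each item has a random state, which determines its cost and its contribution to a submodular utility. Probing an item reveals its state, and the item must then be selected or rejected for good. The selected items must fit in a budget $B$. Tang's policy \StoCan{} computes a fractional solution, uses it to propose items at random, and selects either the small or the large proposals as far as the budget allows. His main theorem states that this earns a $\frac{1-1/e}{16}$ fraction of the optimum.

The difficulty is to show that enforcing the budget does not destroy the utility of the proposals. The original proof does this one marginal contribution at a time. It must therefore control the correlation between an item's contribution and the event that the item fits. This takes the FKG inequality, an assumption that costs increase with the state, and a second argument for large items.

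We instead cut the sequence of proposals once, at the moment their total cost passes $B/2$. Every proposal up to the cut fits. The cut occurs with probability at most $1/2$. The items after it are still fresh, so their proposals are worth no more in expectation than those of the whole sequence. Hence at most half of the expected utility is lost. This is the entire treatment of the budget (Lemma~\ref{lem:stop}).

\emph{Related works.} The problem, the policy and the constant are due to \citet{tang19}. We keep his comparison with a run that ignores the budget, and his use of Markov's inequality at $B/2$, which also appears in the knapsack contention resolution scheme of \citet{cvz14}. His correlation step is imported from \citet{fukunaga19}. Later work on state-dependent costs \citep{tang21} still uses FKG and monotone costs. Online contention resolution schemes \citep{fsz16} give submodular prophet inequalities \citep{rs17,cl21,qs22}, with ratio $1/13.4$ for a knapsack. Those results concern other algorithms, and their constraint is on the items, so costs do not depend on states.

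Splitting an independent sequence at a first passage time is a classical device, familiar from the inequalities of Ottaviani and of \citet{hj74}. Our contribution is to use it in place of the contention resolution analysis. Lemma~\ref{lem:greedy} follows the continuous greedy analysis of \citet{ccpv11}, applied to a stochastic benchmark as in \citet{asw16}. We add a short step that removes the discretization error. Lemma~\ref{lem:swap} is known \citep[Lemma~3.7]{ccpv11}, and we include its proof. No cited result is used as a black box.

\section{Preliminaries and Problem Formulation}

\paragraph{Items and States}
The items $i\in[I]$ have independent random states $\Phi(i)\in[S]$. A pair $a=(i,s)$ has probability $p_a=\Pr[\Phi(i)=s]$ and cost $c_a=c_i(s)\ge0$. We write $c(U)=\sum_{a\in U}c_a$. The budget is $B>0$. Pairs with $p_a=0$ or $c_a>B$ can never be selected, so we discard them and let $A$ be the set of remaining pairs.\footnote{The condition $c_a\le B$ is implicit in \citet[proof of Lemma~4]{tang19}, and the theorem needs it. Take two deterministic items with additive utilities $1$ and $5$ and costs $B$ and $2B$. If the second were kept, the linear program below would spend the whole budget on it, and nothing would be selected.} A pair is \emph{small} if $c_a\le B/2$ and \emph{large} otherwise.

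\paragraph{Lattice-submodular functions}
The utility $f:\{0,\dots,S\}^{[I]}\to\mathbb{R}_+$ is monotone, has $f(\mathbf 0)=0$, and satisfies $f(u\vee s\mathbf 1_i)-f(u)\ge f(v\vee s\mathbf 1_i)-f(v)$ whenever $u\le v$. Here $\mathbf 1_i$ is the $i$-th unit vector, and $\vee,\wedge$ denote the coordinatewise maximum and minimum. For $U\subseteq A$, put $h(U)=f\big(\bigvee_{(i,s)\in U}s\mathbf 1_i\big)$. The marginal $h_T(a)=h(T\cup\{a\})-h(T)$ is then nonnegative and nonincreasing in $T$. So $h$ is monotone and submodular, and in particular $h(U\cup V)\le h(U)+h(V)$. For a fixed set $T$ and any random set $X$, adding the members of $X$ one at a time gives
\begin{equation}\label{eq:lin}
\E[h(T\cup X)]\le h(T)+\sum_{a\in A}\Pr[a\in X]\,h_T(a),
\qquad\text{with equality if always }|X|\le1 .
\end{equation}

For $z\in[0,1]^A$, let $R(z)$ be a random set that includes the pairs independently, pair $a$ with probability $z_a$. Put $H(z)=\E[h(R(z))]$ and $\omega_a(z)=\E[h_{R(z)}(a)]$. The partial derivative $\partial_aH(z)=\E[h_{R(z)\setminus\{a\}}(a)]$ is at least $\omega_a(z)$, and both are nonincreasing in $z$. Integrating along segments gives
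\begin{equation}\label{eq:H}
H(z')-H(z)\ge(z'-z)\cdot\omega(z')\quad\text{for }z\le z',
\qquad\text{and}\qquad H(z)\le4H(z/4).
\end{equation}

\paragraph{Adaptive Policy and Problem Formulation}
A policy $\pi$ probes items one by one and irrevocably selects or rejects each observed pair. It is feasible if its selected set $G$ always has $c(G)\le B$. Its expected utility is $f(\pi)=\E[h(G)]$. Let $\pi^*$ be an optimal feasible policy. Let $O$ be a best set in hindsight: a maximizer of $h$ among the sets of realized pairs that cost at most $B$. Then $\OPT:=\E[h(O)]\ge f(\pi^*)$.

\section{Algorithm Design}

We recall the two phases of \StoCan.

\paragraph{Continuous greedy}
Let $\delta=1/(IS)^2$, $N=1/\delta$ and $y^0=\mathbf 0$. For $k=0,\dots,N-1$, let $x^k$ be an optimal solution of
\[
\textbf{LP:}\qquad\text{maximize }\ x\cdot\omega(y^k)\quad\text{subject to}\quad \mathbf 0\le x\le p,\quad c\cdot x\le B,
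\]
and set $y^{k+1}=y^k+\delta x^k$.\footnote{The step length $\delta$ is missing from the update as printed in \citet{tang19}. His analysis requires it, since it uses that the output is feasible for \textbf{LP}.} The output $y=y^N$ is the average of the $x^k$, so $\mathbf 0\le y\le p$ and $c\cdot y\le B$. As in the original proof, we take the weights $\omega(y^k)$ to be exact. The remark at the end of this section shows that sampled weights give the same guarantee.

\paragraph{Rounding}
Probe the items in the order $1,\dots,I$. On observing a pair $a\in A$, toss an independent coin and \emph{propose} $a$ with probability $y_a/(4p_a)$. The policy $\pi^{small}$ selects each small proposal that fits in its remaining budget. The policy $\pi^{large}$ does the same with large proposals. \StoCan{} runs one of the two, each with probability $1/2$.

Let $P_i$ be the set of pairs proposed at item $i$, and let $P=\bigcup_iP_i$. The sets $P_i$ are independent, each has at most one member, and $\Pr[a\in P]=y_a/4$.

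\begin{theorem}\label{thm:main}
The expected utility of \StoCan{} is at least $\frac{1-1/e}{16}\OPT$, and hence at least $\frac{1-1/e}{16}f(\pi^*)$.
\end{theorem}

Three lemmas lead from $\OPT$ to $H(y/4)$, then to the proposals, and then to the selected pairs.

\begin{lemma}\label{lem:greedy}
$4H(y/4)\ge(1-1/e)\OPT$.
\end{lemma}

\begin{proof}
Put $V_k=4H(y^k/4)$. The vector $y^*_a=\Pr[a\in O]$ is feasible for \textbf{LP}. Apply \eqref{eq:lin} with $X=O$ and average over $T\sim R(y^k)$. Together with monotonicity, \eqref{eq:H} and the optimality of $x^k$, this gives
\begin{equation}\label{eq:opt}
\OPT\le H(y^k)+y^*\cdot\omega(y^k)\le V_k+x^k\cdot\omega(y^k).
\end{equation}

We next compare $\omega(y^{k+1}/4)$ with $\omega(y^k)$. The point is that $y^{k+1}/4\le y^k$, except in coordinates that have only just started to grow. To account for these, put
\[
d^k=\tfrac14\big[(y^{k+1}\wedge\delta p)-(y^k\wedge\delta p)\big]\ge\mathbf 0,
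\qquad \varepsilon_k=\sum_a d^k_a .
\]
By telescoping, $\sum_k\varepsilon_k\le\delta I/4\le1/4$. Since $\delta x^k\le y^{k+1}\wedge\delta p\le y^k+4d^k$, we have
\[
y^{k+1}_a/4\le y^k_a/2+d^k_a\le y^k_a(1-d^k_a)+d^k_a .
\]
The right side is the probability that $a$ lies in the union of independent sets $R(y^k)$ and $R(d^k)$. The second set is empty with probability at least $1-\varepsilon_k$. Marginals are nonnegative and nonincreasing, so $\omega(y^{k+1}/4)\ge(1-\varepsilon_k)\,\omega(y^k)$.

Now \eqref{eq:H} and \eqref{eq:opt} give
\[
V_{k+1}-V_k\ge\delta x^k\cdot\omega(y^{k+1}/4)\ge\delta(1-\varepsilon_k)(\OPT-V_k).
\]
Starting from $V_0=0$ and using the AM--GM inequality, we obtain
\[
\OPT-V_N\le\OPT\prod_{k<N}(1-\delta+\delta\varepsilon_k)
\le\OPT\Big(1-\delta+\frac{\delta^2}4\Big)^{N}
=\OPT\Big(1-\frac\delta2\Big)^{2/\delta}\le\frac{\OPT}{e}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:swap}
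$\E[h(P)]\ge H(y/4)$.
\end{lemma}

\begin{proof}
Draw $R(y/4)$ independently of $P$, and let $R_i$ consist of its pairs that belong to item $i$. The sets $R_i$ and $P_i$ have the same inclusion probabilities, and $|P_i|\le1$. So \eqref{eq:lin} gives $\E[h(T\cup R_i)]\le\E[h(T\cup P_i)]$ for every fixed $T$. Replace $R_i$ by $P_i$ for $i=1,\dots,I$ in turn, each time conditioning on the union $T$ of the other items' sets. The expected utility never decreases.
\end{proof}

The last lemma enforces the budget for both policies at once.

\begin{lemma}\label{lem:stop}
$f(\pi^{small})+f(\pi^{large})\ge\frac12\E[h(P)]$.
\end{lemma}

\begin{proof}
Run both policies on the same states and coins, and let $G^{small}$ and $G^{large}$ be the sets they select. Let $\tau$ be the first $i$ with $c(P_1\cup\dots\cup P_i)>B/2$, and let $\tau=\infty$ if there is none. Since $\E[c(P)]\le B/4$, Markov's inequality gives $\Pr[\tau<\infty]\le1/2$.

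When an item $i\le\tau$ is probed, the earlier proposals cost at most $B/2$ in total, so none of them is large. Thus $\pi^{small}$ has at least $B/2$ left and $\pi^{large}$ has all of $B$ left. Any proposal at $i$ is therefore selected by one of them. Writing $P_{>i}=\bigcup_{j>i}P_j$ and $P_{>\infty}=\emptyset$, we get
\[
h(P)\le h(G^{small})+h(G^{large})+h(P_{>\tau}).
\]
The event $\tau=i$ depends only on $P_1,\dots,P_i$, so it is independent of $P_{>i}$. Hence
\[
\E[h(P_{>\tau})]=\sum_{i=1}^I\Pr[\tau=i]\,\E[h(P_{>i})]
\le\Pr[\tau<\infty]\,\E[h(P)]\le\tfrac12\E[h(P)].
\]
Taking expectations in the previous inequality proves the lemma.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}:}
By Lemmas~\ref{lem:stop}, \ref{lem:swap} and \ref{lem:greedy}, in this order, the expected utility of \StoCan{} is
\[
\frac{f(\pi^{small})+f(\pi^{large})}2\ge\frac{\E[h(P)]}4\ge\frac{H(y/4)}4\ge\frac{1-1/e}{16}\,\OPT.\tag*{$\square$}
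\]

\paragraph{Remark (sampled weights)}
Suppose that in each round \textbf{LP} uses, in place of $\omega_a(y^k)$, the mean $\hat\omega_a$ of $m=49(IS)^6$ fresh samples of $h_{R(y^k)}(a)$. Put $\eta_k=\sum_ap_a|\hat\omega_a-\omega_a(y^k)|$. Each sample lies in $[0,h(\{a\})]$, so $\hat\omega_a$ has standard deviation at most $h(\{a\})/(2\sqrt m)$. Also $p_ah(\{a\})\le\OPT$. Thus $\E[\eta_k]\le IS\cdot\OPT/(2\sqrt m)=\delta\,\OPT/14$.

Since $|x^k_a-y^*_a|\le p_a$, inequality \eqref{eq:opt} holds with $\eta_k$ added on the right. On every run, the proof of Lemma~\ref{lem:greedy} then gives
\[
\OPT-V_N\le(1-\delta/2)^{2/\delta}\,\OPT+\delta\sum_{k<N}\eta_k .
\]
Finally, $(1-\delta/2)^{2/\delta}\le e^{-1-\delta/4}\le(1-\delta/5)/e\le1/e-\delta/14$. So Lemma~\ref{lem:greedy} holds in expectation. Lemmas~\ref{lem:swap} and~\ref{lem:stop} hold for every feasible $y$, so Theorem~\ref{thm:main} holds for this polynomial-time implementation with the same constant.

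\section{Extension to Online Setting}

The numbering of the items was arbitrary, so Theorem~\ref{thm:main} holds for every fixed arrival order. It also holds when an adversary chooses each next item adaptively. The adversary may know $y$, which of the two policies is running, and the states and coins of all items that have already arrived.

Only Lemma~\ref{lem:stop} involves the order. The two policies may now face different orders, so we apply its argument to each separately. Fix $\pi\in\{\pi^{small},\pi^{large}\}$, and let $P^\pi$ be the set of proposals in its size class. This set does not depend on the order. Stop at the first arrival after which the members of $P^\pi$ seen so far cost more than $B/2$. As before, this happens with probability at most $1/2$, and $\pi$ selects every member of $P^\pi$ up to and including that arrival.

Given the history at the stop, the remaining items have fresh states and coins. Their members of $P^\pi$ therefore have conditional expected utility at most $\E[h(P^\pi)]$. It follows that $f(\pi)\ge\frac12\E[h(P^\pi)]$. Adding the two bounds and using the subadditivity of $h$ gives Lemma~\ref{lem:stop} again.

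\section{Conclusion}

We have reproved the $\frac{1-1/e}{16}$ guarantee of \StoCan{} by stopping the proposals when their cost first exceeds half of the budget. This step uses only that the items are independent and that the utility is monotone and subadditive. The guarantee holds with no relation between costs and states, against the optimum in hindsight, and under adaptive online arrivals.

\end{document}
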